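\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of the Variance Bounds for\\
Diagonal Fisher Information Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal entry of the Fisher information matrix of a neural network can be
estimated by averaging squared first derivatives, or negated second derivatives,
of the log-likelihood. Soen and Sun (2024) bound this entry and the variances of
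both estimators from above and below. We prove their theorem, with the same
constants, by centering a single log-likelihood ratio and applying
$e^z\ge 1+z$. The proof uses neither the gradient nor the Hessian of the
log-partition function, and it never differentiates under an integral. It
remains valid in a model where the Hessian formula used in the earlier proof
fails. We also recover the constants for regression and sharpen one for
classification.
\end{abstract}

\section{Settings}\label{sec:settings}

The Fisher information matrix (FIM) measures how strongly the predictions of a
neural network (NN) respond to a change of its parameters $\bm\theta$. Consider
a NN whose output $\bm h=\bm h_{\bm\theta}(\bm x)\in\mathbb R^T$ is the natural
parameter of an exponential family:
\begin{equation}\label{eq:model}
p(\bm y\mid\bm x;\bm\theta)
=\pi(\bm y)\exp\!\big(\bm t(\bm y)^\top\bm h_{\bm\theta}(\bm x)
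-F(\bm h_{\bm\theta}(\bm x))\big).
\end{equation}
Here $\pi$ is the base density, $\bm t$ the sufficient statistic, and $F$ the
log-partition function.

Fix an input $\bm x$, a parameter vector $\bm\theta$, and an index $i$. Write
$\partial_i=\partial/\partial\theta_i$ and
$\ell(\bm y)=\log p(\bm y\mid\bm x;\bm\theta)$. All expectations are under
$p(\cdot\mid\bm x;\bm\theta)$, from which $\bm y,\bm y_1,\dots,\bm y_N$ are
drawn independently. The $i$'th diagonal entry of the conditional FIM is
$\I(\theta_i\mid\bm x)=\E[(\partial_i\ell(\bm y))^2]$, and its two estimators are
\begin{equation}\label{eq:estimators}
\hat\I_1(\theta_i\mid\bm x)=\frac1N\sum_{k=1}^N(\partial_i\ell(\bm y_k))^2;
\qquad
\hat\I_2(\theta_i\mid\bm x)=-\frac1N\sum_{k=1}^N\partial_i^2\ell(\bm y_k).
\end{equation}
Their variances are denoted by $\V_1(\theta_i\mid\bm x)$ and
$\V_2(\theta_i\mid\bm x)$.

We assume only that the objects under discussion exist. That is,
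Eq.~\eqref{eq:model} remains a probability density under small changes of
$\theta_i$, the derivatives of $\bm h$ and $\ell$ named in a statement exist,
and $\bm t(\bm y)$ has finite fourth moments. The earlier work presupposes the
same. These conditions hold in the usual setting, where $\bm h$ is twice
differentiable and lies in the interior of the domain of $F$ \citep{brown}.

The main theorem of \citet[Theorem 4.1]{ss24} bounds $\I(\theta_i\mid\bm x)$ and
both variances on both sides. It is restated below as Theorem~\ref{thm:main}.
Our complete proof consists of the two short Appendices~\ref{app:lemma}
and~\ref{app:main}. Sections~\ref{sec:cases} and~\ref{sec:equality} are
complements on which the proof does not depend.

\section{Related Work}\label{sec:related}

The two estimators were compared for scalar parameters by \citet{guo}. For NNs,
\citet[Theorems 4 and 6]{ss21} compute their covariance tensors, starting from
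the identities $\nabla F=\E[\bm t]$ and $\nabla^2F=\mathrm{Cov}(\bm t)$.
\citet{ss24} rederive the diagonal entries of these tensors and then normalize
the NN derivatives to unit length. This is the simplest earlier proof of
Theorem~\ref{thm:main} that we know, and our last step is their normalization.
As printed, their Appendix J bounds the two terms of the fourth-order tensor
separately, which gives the weaker constants of their Corollary 4.2. Applying
their Lemma J.1 to the whole tensor gives the stated constants, and we compare
against that version. More recently, \citet{sun25} obtained further FIM bounds
for classifiers, together with a different random estimator.

Our ingredients are classical. The derivatives of the log-likelihood of a curved
exponential family are affine in $\bm t$ \citep{efron}. Splitting a
log-likelihood into its mean and a linear random part is standard for
generalized linear models \citep{spokoiny}, and the resulting cancellation of $F$
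is also noted by \citet{ky}. That the mean is largest at the true parameter is
Gibbs' inequality \citep{wald,kl}. Our contribution is to use this split in
place of the calculus of $F$ when proving the variance bounds.

\section{Variance of the Diagonal Estimators}\label{sec:variance}

Let $\bm\delta=\bm t(\bm y)-\E[\bm t(\bm y)]$. The centering is done once, at
the fixed $\bm\theta$, so $\bm\delta$ is never differentiated. The bounds involve
the matrix and the fourth-order tensor
\[
\I(\bm h\mid\bm x)=\E[\bm\delta\bm\delta^\top];
\qquad
\M_{abcd}=\E[\delta_a\delta_b\delta_c\delta_d]
-\E[\delta_a\delta_b]\,\E[\delta_c\delta_d].
\]
In the notation of \citet{ss24},
$\M=\mathcal K^p(\bm t\mid\bm x)-\I(\bm h\mid\bm x)\otimes\I(\bm h\mid\bm x)$.
We only need the associated forms in $\bm u\in\mathbb R^T$. By linearity of
expectation, these are variances of scalars:
\begin{equation}\label{eq:forms}
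\begin{aligned}
Q(\bm u)&:=\bm u^\top\I(\bm h\mid\bm x)\,\bm u
=\E[(\bm u^\top\bm\delta)^2]=\Var(\bm u^\top\bm\delta);\\
R(\bm u)&:=\sum_{a,b,c,d}u_au_bu_cu_d\,\M_{abcd}
=\Var\big((\bm u^\top\bm\delta)^2\big).
\end{aligned}
\end{equation}
The model enters the proof only through the following lemma.

\begin{lemma}\label{lem:main}
There is a constant $c$, not depending on $\bm y$, such that
\[
\partial_i\ell(\bm y)=(\partial_i\bm h)^\top\bm\delta;
\qquad
\partial_i^2\ell(\bm y)=(\partial_i^2\bm h)^\top\bm\delta+c.
\]
\end{lemma}

Both formulas are familiar in the usual setting. We read them off one identity:
the log-likelihood ratio between a nearby parameter and $\bm\theta$ is a linear
function of $\bm\delta$ minus a Kullback--Leibler (KL) divergence. The
divergence is minimal at $\bm\theta$, so it adds nothing to the first
derivative. It is not random, so it adds only a constant to the second. A
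variance does not depend on that constant, and we never compute it.

\section{Variance Bounds}\label{sec:bounds}

The extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ of the symmetric
matrix $\I(\bm h\mid\bm x)$ are the minimum and maximum of $Q$ on the unit
sphere (Rayleigh's principle). Following \citet{ss24}, define
$\tilde\lambda_{\min}(\M)$ and $\tilde\lambda_{\max}(\M)$ as the minimum and
maximum of $R$ on the unit sphere.

\begin{theorem}[Soen and Sun]\label{thm:main}
For every input $\bm x$ and index $i$,
\begin{alignat}{2}
\|\partial_i\bm h\|_2^2\;\lambda_{\min}(\I(\bm h\mid\bm x))
&\le\I(\theta_i\mid\bm x)
&&\le\|\partial_i\bm h\|_2^2\;\lambda_{\max}(\I(\bm h\mid\bm x)),
\label{eq:b0}\\
\tfrac1N\|\partial_i\bm h\|_2^4\;\tilde\lambda_{\min}(\M)
&\le\V_1(\theta_i\mid\bm x)
&&\le\tfrac1N\|\partial_i\bm h\|_2^4\;\tilde\lambda_{\max}(\M),
\label{eq:b1}\\
\tfrac1N\|\partial_i^2\bm h\|_2^2\;\lambda_{\min}(\I(\bm h\mid\bm x))
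&\le\V_2(\theta_i\mid\bm x)
&&\le\tfrac1N\|\partial_i^2\bm h\|_2^2\;\lambda_{\max}(\I(\bm h\mid\bm x)).
\label{eq:b2}
\end{alignat}
\end{theorem}

Table~\ref{tab:compare} compares the two proofs. The earlier one is already
elementary, and its analytic content lies in the two identities for $\nabla F$
and $\nabla^2F$. Each requires a justified exchange of derivative and integral,
and each is then carried through the NN by the chain rule. Our proof replaces
the first by a pointwise inequality and drops the second. The last two rows of
the table are savings in bookkeeping only.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{ss21,ss24} & This paper\\
\midrule
First derivative & $\nabla F=\E[\bm t]$, chain rule & $e^z\ge1+z$\\
Second derivative & $\nabla^2F=\mathrm{Cov}(\bm t)$, chain and product rules
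 & no further input\\
Moments & three computations in indices & substitution into $Q$ and $R$\\
Bounds & a matrix lemma and a tensor lemma & one rescaling\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The proofs of Eqs.~\eqref{eq:b0} and~\eqref{eq:b1} use first derivatives at the
single point $\bm\theta$. They therefore cover ReLU networks wherever those
derivatives exist.
\end{remark}

\section{Case Studies}\label{sec:cases}

Eq.~\eqref{eq:forms} also gives the constants of Theorem~\ref{thm:main} for the
two standard output distributions, without forming $\M$.

\paragraph{Regression: Isotropic Gaussian Distribution}
Let $\bm t(\bm y)=\bm y\sim\mathcal N(\bm h,\bm I)$. For a unit vector $\bm u$,
the variable $\bm u^\top\bm\delta$ is standard normal, so $Q(\bm u)=1$ and
$R(\bm u)=3-1=2$. This recovers Proposition 5.1 of \citet{ss24}, and all six
bounds hold with equality.

\paragraph{Classification: Categorical Distribution}
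Let $\bm t(y)$ be the one-hot vector of a label $y\in\{1,\dots,T\}$ with class
probabilities $\bm\sigma=\mathrm{SoftMax}(\bm h)$.

\begin{proposition}\label{prop:cat}
Put $m=\min\{\max_a\sigma_a,\,1-\|\bm\sigma\|_2^2\}$ and $\mu=\min\{m,1/4\}$. Then
\[
\lambda_{\max}(\I(\bm h\mid\bm x))\le m;
\qquad
\tilde\lambda_{\max}(\M)\le2\mu(1-2\mu)\le\min\{2m,\,1/4\}.
\]
\end{proposition}

Theorem 5.2 of \citet{ss24} gives the bounds $m$ and $2m$, and
\citet[Theorem 1]{sun25} refines the first. Our improvement of the second comes
from a standard symmetrization bound on the fourth moment of a bounded variable.
See \citet{sharma} for related moment inequalities.

\section{Relationship with the Information Equality}\label{sec:equality}

The earlier proof evaluates the constant of Lemma~\ref{lem:main} as
$c=-\I(\theta_i\mid\bm x)$ before discarding it. Since $\E[\bm\delta]=\bm0$,
this evaluation is equivalent to the information equality
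$-\E[\partial_i^2\ell]=\E[(\partial_i\ell)^2]$, which says that $\hat\I_2$ is
unbiased. Our argument does not contain that equality even implicitly, because
the equality can fail under our assumptions.

\begin{proposition}\label{prop:example}
On $\{y\in\mathbb R:|y|\ge1\}$, with a scalar parameter $\theta$, let
\[
\pi(y)=|y|^{-5/2}e^{-|y|},\qquad
\bm t(y)=(2y|y|,\;|y|^3)^\top,\qquad
\bm h_\theta=(\theta,\;-\theta^2)^\top.
\]
At $\theta=0$ the assumptions of Section~\ref{sec:settings} hold, and hence so
does Theorem~\ref{thm:main}. However,
$-\E[\partial_\theta^2\ell]>\E[(\partial_\theta\ell)^2]$.
\end{proposition}

Here $\bm h_0$ lies on the boundary of the domain of $F$. The example does not
conflict with the earlier formulas at interior points, which include all
Gaussian and categorical outputs.

\section{Conclusion}

The bounds of Soen and Sun follow from three facts: the centered log-likelihood
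ratio is linear in $\bm\delta$, the KL divergence is non-negative, and the forms
$Q$ and $R$ are homogeneous. The derivative identities for the log-partition
function are relevant to the bias of $\hat\I_2$, but neither variance requires
them.

\newpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\noindent Appendices~\ref{app:lemma} and~\ref{app:main} are the entire proof of
the main theorem. Appendices~\ref{app:cat} and~\ref{app:example} prove the two
complements.

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
Let $\bm e_i$ be the $i$'th coordinate vector. For small $|s|$, put
\[
L(s)=\log\frac{p(\bm y\mid\bm x;\bm\theta+s\bm e_i)}{p(\bm y\mid\bm x;\bm\theta)},
\qquad
\bm\Delta(s)=\bm h_{\bm\theta+s\bm e_i}(\bm x)-\bm h_{\bm\theta}(\bm x).
\]
By Eq.~\eqref{eq:model}, $L(s)$ equals $\bm\Delta(s)^\top\bm t(\bm y)$ plus a
term that does not depend on $\bm y$. Centering gives
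\begin{equation}\label{eq:split}
L(s)=\bm\Delta(s)^\top\bm\delta-D(s),\qquad\text{where } D(s):=-\E[L(s)].
\end{equation}
Reading this at any one $\bm y$ shows that $D$ is differentiable as often as $L$
and $\bm\Delta$ both are. The two densities have the same support, so
$\E[e^{L(s)}]=1$. Then $e^z\ge1+z$ yields
\[
D(s)\ \ge\ 1-\E[e^{L(s)}]\ =\ 0\ =\ D(0),
\]
and therefore $D'(0)=0$. Differentiating Eq.~\eqref{eq:split} once and twice at
$s=0$, with $\bm y$ fixed, gives the two formulas, with $c=-D''(0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Averaging $N$ independent copies of a variable divides its variance by $N$. A
change of sign or an added constant leaves the variance unchanged. So
Lemma~\ref{lem:main} and Eq.~\eqref{eq:forms} give
\[
\I(\theta_i\mid\bm x)=Q(\partial_i\bm h),\qquad
\V_1(\theta_i\mid\bm x)=\tfrac1N R(\partial_i\bm h),\qquad
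\V_2(\theta_i\mid\bm x)=\tfrac1N Q(\partial_i^2\bm h).
\]
Every $\bm v\in\mathbb R^T$ equals $\|\bm v\|_2\,\bm u$ for some unit vector
$\bm u$, and then $Q(\bm v)=\|\bm v\|_2^2\,Q(\bm u)$ and
$R(\bm v)=\|\bm v\|_2^4\,R(\bm u)$. Bounding $Q(\bm u)$ and $R(\bm u)$ by their
minima and maxima on the unit sphere gives Eqs.~\eqref{eq:b0}--\eqref{eq:b2}.
\end{proof}

\section{Proof of Proposition~\ref{prop:cat}}\label{app:cat}

\begin{proof}
Fix a unit vector $\bm u$, and write $Q=Q(\bm u)$ and $R=R(\bm u)$. Since
$\bm u^\top\bm\delta=u_y-\E[u_y]$, we have $Q\le\E[u_y^2]\le\max_a\sigma_a$.

Let $y'$ be an independent copy of $y$ and put $W=u_y-u_{y'}$. This is the
difference of two independent copies of the centered variable
$\bm u^\top\bm\delta$, whose fourth moment is $R+Q^2$. Hence
\[
\E[W^2]=2Q,\qquad \E[W^4]=2(R+Q^2)+6Q^2=2R+8Q^2.
\]
If $y=y'$ then $W=0$. Otherwise $W^2\le2(u_y^2+u_{y'}^2)\le2$. It follows that
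$Q\le\Pr(y\ne y')=1-\|\bm\sigma\|_2^2$, which completes the proof of $Q\le m$.
It also follows that $\E[W^4]\le2\,\E[W^2]$, that is, $R\le2Q(1-2Q)$. On
$[0,m]$, the function $q\mapsto2q(1-2q)$ is largest at $q=\mu$, and it is at most
$\min\{2m,1/4\}$. Maximizing over $\bm u$ finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
The unnormalized density is
\[
f(y,\theta)=\pi(y)\,e^{\bm t(y)^\top\bm h_\theta}
=|y|^{-5/2}e^{-|y|(\theta y-1)^2}.
\]
Thus $Z(\theta)=\int_{|y|\ge1}f\,\mathrm dy$ is finite and positive for every
$\theta$, and at $\theta=0$ all moments of $\bm t=(t_1,t_2)^\top$ are finite. We
show that $Z$ is twice differentiable at $0$ and compute $Z''(0)$. Take a smooth
$\chi$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on
$[-\frac14,\frac14]$. For $|\theta|<\frac12$, write $Z=A+B$ with
\[
A(\theta)=\int_{|y|\ge1}\big(1-\chi(\theta y-1)\big)f\,\mathrm dy,
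\qquad
B(\theta)=\int_{|y|\ge1}\chi(\theta y-1)\,f\,\mathrm dy.
\]

The integrand of $A$ and its first two $\theta$-derivatives are bounded by a
fixed polynomial in $|y|$ times $e^{-|y|/16}$. So $A$ may be differentiated
twice under the integral. For each $y$, the cutoff $\chi(\theta y-1)$ vanishes
for $\theta$ near $0$. Since $t_1$ is odd and $\pi$ is even, we obtain
\[
A'(0)=Z(0)\,\E[t_1]=0,\qquad A''(0)=Z(0)\,\E[t_1^2-2t_2].
\]

Next, $B(0)=0$. For $0<|\theta|<\frac12$, the cutoff already forces $|y|>1$.
With $\rho=\sqrt{|\theta|}$, the substitution $\theta y=1+\rho z$ gives
\[
B(\theta)=\theta^2g(\rho),\qquad
g(\rho)=\int_{\mathbb R}\chi(\rho z)\,(1+\rho z)^{-5/2}\,
e^{-(1+\rho z)z^2}\,\mathrm dz,
\]
where the integrand is zero for $|\rho z|\ge\frac12$. This integrand and its
$\rho$-derivative are bounded by a fixed polynomial in $|z|$ times $e^{-z^2/2}$.
Hence $g$ is $C^1$ on $[0,1]$, with $g(0)=\int e^{-z^2}\mathrm dz>0$. We get
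$B'(0)=0$ and $B'(\theta)=\theta\big(2g(\rho)+\frac12\rho g'(\rho)\big)$, so
$B''(0)=2g(0)$.

Therefore $\ell=\log f-\log Z$ is twice differentiable at $\theta=0$, where
$\partial_\theta\ell=t_1$ and $-\partial_\theta^2\ell=2t_2+Z''(0)/Z(0)$. Taking
expectations,
\[
-\E[\partial_\theta^2\ell]=\E[t_1^2]+\frac{2g(0)}{Z(0)}
>\E[(\partial_\theta\ell)^2].\qedhere
\]
\end{proof}

\end{document}
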